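\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Mo}{M_{\mathrm{o}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\Py}{\mathbb{P}_y}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fn}[1]{\lVert #1\rVert_{\mathrm{F}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of strong model selection consistency\\ for the EAS approach with multivariate response data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
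\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the theorem of Koner and Williams that the \emph{epsilon admissible subsets} (EAS) procedure achieves \emph{strong model selection consistency} in high-dimensional multivariate regression. The proof rests on one observation: in every wrong model, every admissible coefficient matrix produces a mean that is far from the true mean. A single integral bound then covers all wrong models, and no Wishart or beta distribution theory is needed. The same argument gives an explicit exponential rate, and shows that the redundancy condition of the original theorem is needed only for models of the same size as the true model.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies record several correlated responses on each of $n$ subjects, together with a number $p$ of candidate predictors that may far exceed $n$. A selection procedure for the resulting multivariate linear regression (MLR) is most informative when it attaches a probability to each set of predictors. Such a procedure has \emph{strong model selection consistency} \cite{JR,NH} if the probability it attaches to the true set tends to one. This requires control of the total mass of a very large family of wrong models.

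The EAS approach builds model probabilities by restricting a generalized fiducial (GF) distribution \cite{HILL} to those coefficients whose fit cannot be imitated with fewer predictors. It was introduced for univariate regression by Williams and Hannig \cite{WH}, carried over to vector autoregression in \cite{WXH}, and developed for MLR with an arbitrary error covariance by Koner and Williams \cite{KW}. The main result of the last paper, \cite[Theorem 4.10]{KW}, is strong consistency over all models with at most $n^\alpha$ predictors when $\log p=o(n^{1-\alpha})$. We give a new proof of that theorem under its original hypotheses.

The only earlier proof we know is the one in \cite{KW}, which follows the plan of \cite{WH}. It writes the probability of a model as the product of a multivariate gamma function, a power of a residual determinant, and an admissibility probability, and it estimates each factor separately. This takes three supporting theorems and three lemmas. They draw on smallest singular values of non-central Gaussian matrices, the laws of Wishart determinants and of their ratios, beta and gamma function inequalities, and a stochastic representation of the matrix $t$-distribution.

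Three changes make all of this unnecessary. 1) We keep the probability of a model as one integral over mean matrices, a form in which the gamma functions cancel. 2) For a model larger than the true one, we test admissibility against the true mean itself. For every other wrong model, the hypotheses already keep the whole model away from the true mean. Underfitting and overfitting are thus excluded by the same estimate. 3) That estimate gains a factor exponentially small in $n$, so factors of size $e^{o(n)}$ can be ignored. Two crude bounds then suffice: a product of Cauchy integrals from above, and the volume of a cube from below. The only probabilistic tools left are the law of large numbers and one chi-square union bound.

Several ingredients are borrowed. Bounding a posterior numerator away from the truth, and the denominator by a small neighborhood of the truth, is the scheme of Schwartz \cite{Sch}; see also \cite{GGV}. Removing mass near smaller models in order to speed up selection is the principle of non-local and truncated priors \cite{JR,RT}. Its link with EAS is drawn in \cite{WH}, where it is also noted that a superset of the true model is redundant because the true model reproduces its mean. The separation property in Lemma~\ref{lem:sep} is an identifiability condition of the kind used in \cite{CC,LHL} and \cite[Condition 3.2]{WH}. Projecting the errors on the union of a candidate model and the true model is a standard device, also used in \cite{KW}. Our contribution is the reduction of the EAS theorem to these simple ingredients.

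None of the supporting results of \cite{KW} is used here, and this also repairs one step. Case 1 of \cite[Theorem 4.5]{KW} treats proper subsets of the true model with no assumption on the strength of the signal. Its proof applies Chernoff's inequality to an upper chi-square tail with a negative parameter, for which that inequality is not valid. We treat these models through the signal condition that the main theorem assumes, so the main theorem stands as stated.

Section~\ref{sec:method} recalls the EAS procedure and puts its mass function in integral form. Section~\ref{sec:theory} states the conditions, two lemmas, and the theorem, and Section~\ref{sec:remarks} notes some extensions. The integral form is checked in Appendix~\ref{app:gf}, and the proofs are in Appendix~\ref{app:proofs}.

\section*{Notations}

We write $\norm{\cdot}$ for the Euclidean norm of a vector or the spectral norm of a matrix, $\fn{\cdot}$ for the Frobenius norm, and $|M|$ for the size of a set. For symmetric matrices, $A\preceq C$ means that $C-A$ is positive semidefinite. Recall that $0\preceq A\preceq C$ implies $\det A\le\det C$. A linear space of matrices carries the Frobenius inner product and the corresponding Lebesgue measure, which in dimension zero is a unit point mass. The sampling distribution of the data is $\Py$. Limits are taken as $n\to\infty$, and every $o(n)$ term is non-random and uniform over the models considered.

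\section{Methodology}\label{sec:method}

Let $X\in\Real^{p\times n}$ be a non-random design matrix. For $M\subseteq\{1,\dots,p\}$, let $X_M$ consist of the rows of $X$ indexed by $M$, and let $H_M$ be the $n\times n$ orthogonal projection onto their span. The $q\times n$ response matrix is generated by
\begin{equation}\label{eq:model}
Y=B^0X_{\Mo}+V^{1/2}U,
\end{equation}
where $U$ has independent standard normal entries and $V$ is the true error covariance. The quantities $p$, $X$, $\Mo$ and $B^0$ may depend on $n$. As in \cite{KW}, the numbers $\epsilon>0$ and $\alpha\in(0,1)$ are fixed, and the true model $\Mo$ belongs to the class
\[
\cM:=\{M\subseteq\{1,\dots,p\}:|M|\le n^\alpha\}.
\]
We take $n$ large enough that $n^\alpha<n-q$. The residual matrix $\hS_M:=Y(I_n-H_M)Y^\top$ is then almost surely invertible for all $M\in\cM$.

\begin{definition}[{\cite[Definition 2.1]{KW}}]\label{def:h}
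Let $M\in\cM$. Call $B\in\Real^{q\times|M|}$ \emph{$\epsilon$-admissible} for $M$ if
\[
\tfrac12\fn{\hS_M^{-1/2}(BX_M-B'X)}^2\ge\epsilon
\]
for every $B'\in\Real^{q\times p}$ with fewer than $|M|$ non-zero columns. Put $h_\epsilon(B)=1$ in that case, and $h_\epsilon(B)=0$ otherwise.
\end{definition}

If the rows of $X_M$ are linearly dependent, nothing is admissible and $M$ receives mass zero. Otherwise the GF mass function of \cite[equations (9) and (10)]{KW} is, with $m=|M|$,
\begin{equation}\label{eq:r}
r_\epsilon(M\mid Y)\propto\Gamma_q\Big(\frac{n-m}{2}\Big)\,\pi^{qm/2}\,(\det\hS_M)^{-(n-m-q)/2}\;\mathbb{E}[h_\epsilon(B)].
\end{equation}
Here $\Gamma_q$ is the multivariate gamma function. With $\Omega:=X_MX_M^\top$ and $\hB:=YX_M^\top\Omega^{-1}$, the expectation is over the matrix $t$-distribution $\mathrm{T}_{q,m}(n-m-q+1,\hB,\hS_M,\Omega^{-1})$. By definition \cite[Definition 4.2.1]{GN}, its density is
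\begin{equation}\label{eq:t}
\frac{\Gamma_q(\frac n2)\,(\det\Omega)^{q/2}}{\Gamma_q(\frac{n-m}{2})\,\pi^{qm/2}\,(\det\hS_M)^{m/2}}\;
\det\big\{I_q+\hS_M^{-1}(B-\hB)\Omega(B-\hB)^\top\big\}^{-n/2}.
\end{equation}
We allow the empty model, for which $h_\epsilon=1$. Omitting it from the competitors of $\Mo$ would only increase the probability of $\Mo$.

It is convenient to work with standardized means in place of coefficients. Put
\[
G:=(nV)^{-1/2},\qquad \Theta_0:=GB^0X_{\Mo},\qquad W:=U/\sqrt n,\qquad Z:=GY=\Theta_0+W.
\]
The means available to model $M$ form the linear space $\cL_M:=\{BX_M:B\in\Real^{q\times|M|}\}$. It satisfies $G\cL_M=\cL_M$, and the orthogonal projection onto it is $\Theta\mapsto\Theta H_M$. Define
\[
R(\Theta):=(Z-\Theta)(Z-\Theta)^\top,\qquad S_M:=G\hS_MG=R(ZH_M).
\]
The usual least squares decomposition reads
\begin{equation}\label{eq:ls}
R(\Theta)=S_M+(ZH_M-\Theta)(ZH_M-\Theta)^\top\succeq S_M\qquad(\Theta\in\cL_M).
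\end{equation}
In these coordinates the admissible set is
\[
\cA_M:=\big\{\Theta\in\cL_M:\ \fn{S_M^{-1/2}(\Theta-\Theta')}^2\ge2\epsilon\ \text{ whenever }\Theta'\in\cL_{M'}\text{ and }|M'|<|M|\big\}.
\]
Substituting \eqref{eq:t} into \eqref{eq:r} and setting $\Theta=GBX_M$ (see Appendix~\ref{app:gf}) gives
\begin{equation}\label{eq:w}
r_\epsilon(M\mid Y)\propto w(M):=\{\det(nV)\}^{|M|/2}\int_{\cA_M}(\det S_M)^{q/2}\{\det R(\Theta)\}^{-n/2}\,d\Theta .
\end{equation}

\section{Theoretical Results}\label{sec:theory}

The five conditions below are Conditions 4.1, 4.3, 4.4, 4.6 and 4.8 of \cite{KW}, in that order. The first two control the noise.

\begin{condition}[Non-singular covariance]\label{c:V}
The dimension $q$ is fixed, and the smallest and largest eigenvalues of $V$ are fixed numbers $\underline\lambda_v,\overline\lambda_v\in(0,\infty)$.
\end{condition}

\begin{condition}\label{c:p}
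The number of predictors satisfies $\log p=o(n^{1-\alpha})$.
\end{condition}

Under these conditions, both the number of models and the factor in front of the integral in \eqref{eq:w} are negligible on the exponential scale:
\begin{equation}\label{eq:small}
|\cM|\le(p+1)^{n^\alpha}=e^{o(n)},\qquad \{\det(nV)\}^{|M|/2}=e^{O(qn^\alpha\log n)}=e^{o(n)}\quad(M\in\cM).
\end{equation}
They also allow $R(\Theta)$ to be replaced by a non-random matrix. This is the only probabilistic step.

\begin{lemma}\label{lem:noise}
Assume \eqref{eq:model} and Conditions~\ref{c:V} and~\ref{c:p}. There are constants $\delta_n\to0$ such that, with probability tending to one, for all $M\in\cM$ and all $\Theta\in\cL_M$,
\begin{equation}\label{eq:sand}
(1-\delta_n)(I_q+\Delta\Delta^\top)\preceq R(\Theta)\preceq(1+\delta_n)(I_q+\Delta\Delta^\top),\qquad\text{where }\Delta:=\Theta-\Theta_0 .
\end{equation}
\end{lemma}

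The other three conditions concern the design and the signal.

\begin{condition}\label{c:rank}
The rows of $X_{\Mo}$ are linearly independent.
\end{condition}

\begin{condition}[$\epsilon$-admissibility]\label{c:adm}
We have $|\Mo|\le n^\alpha$. For all large $n$, every $B\in\Real^{q\times p}$ with fewer than $|\Mo|$ non-zero columns satisfies
\[
\fn{V^{-1/2}(B^0X_{\Mo}-BX)}^2>36\,q\,(n-|\Mo|)\,\epsilon .
\]
\end{condition}

\begin{condition}[Redundancy]\label{c:red}
For all large $n$, every $M\in\cM$ with $M\not\subseteq\Mo$ satisfies
\[
\min_{j\in M}\fn{B^0X_{\Mo}(H_M-H_{M\setminus\{j\}})}^2<\underline\lambda_v\,(n-|M|)\,\epsilon/9 .
\]
\end{condition}

Condition~\ref{c:adm} keeps models smaller than $\Mo$ away from the true mean. By Condition~\ref{c:red}, a wrong model of the same size as $\Mo$ fits that mean hardly better than one of its submodels, so it too stays away. We use the two inequalities only through this consequence.

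\begin{lemma}\label{lem:sep}
Assume Conditions~\ref{c:V}, \ref{c:adm} and~\ref{c:red}. For all large $n$,
\begin{equation}\label{eq:sep}
\fn{\Theta-\Theta_0}^2\ge3\epsilon\qquad\text{whenever }\Theta\in\cL_M,\ M\ne\Mo,\ |M|\le|\Mo|.
\end{equation}
\end{lemma}

Models larger than $\Mo$ need no condition. For them $\Theta_0$ is one of the matrices $\Theta'$ in the definition of $\cA_M$, so admissibility itself keeps $\Theta$ away from $\Theta_0$. By Lemma~\ref{lem:noise}, the integrand in \eqref{eq:w} is then exponentially small on the admissible set of every wrong model. This leads to the main result, whose first assertion is \cite[Theorem 4.10]{KW}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and Conditions~\ref{c:V}, \ref{c:p} and~\ref{c:rank}, and let $\epsilon>0$ satisfy Conditions~\ref{c:adm} and~\ref{c:red}. Then, as $n\to\infty$ with $p$ fixed or growing,
\[
\frac{r_\epsilon(\Mo\mid Y)}{\sum_{M:|M|\le n^\alpha}r_\epsilon(M\mid Y)}\overset{\Py}{\longrightarrow}1 .
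\]
More precisely, with probability tending to one,
\begin{equation}\label{eq:rate}
\sum_{M\in\cM\setminus\{\Mo\}}\frac{r_\epsilon(M\mid Y)}{r_\epsilon(\Mo\mid Y)}\le(1+2\epsilon)^{-n/2}\,e^{o(n)} .
\end{equation}
Both conclusions remain true if the displayed inequalities in Conditions~\ref{c:adm} and~\ref{c:red} are replaced by \eqref{eq:sep}.
\end{theorem}

\section{Concluding remarks}\label{sec:remarks}

Property \eqref{eq:sep} is strictly weaker than the conditions it replaces, since it tolerates strong correlation between relevant and irrelevant predictors. For example, let $X$ have three rows with $x_1=x_2+x_3$, where $x_2$ and $x_3$ are orthogonal and of equal length. Take $\Mo=\{1\}$ and $\fn{\Theta_0}^2\ge6\epsilon$. Each of the models $\{2\}$ and $\{3\}$ captures exactly half of $\fn{\Theta_0}^2$, so \eqref{eq:sep} holds while Condition~\ref{c:red} fails.

Koner and Williams propose letting $q$ grow with $n$. The proof below covers the range $q^4n^\alpha\log(np)=o(n)$, with the eigenvalues of $V$ kept in a fixed compact subset of $(0,\infty)$. Indeed, $\fn{WW^\top-I_q}^2$ has mean $q(q+1)/n=o(q^{-2})$, and the bound \eqref{eq:union} still tends to zero when $t$ is replaced by $t/q$. Hence Lemma~\ref{lem:noise} holds with $q\delta_n\to0$. The rest of the proof needs only this and $qn^\alpha\log n=o(n)$. We have not tried to find the best range of $q$.

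\appendix

\section{The generalized fiducial mass function as an integral}\label{app:gf}

Here we verify \eqref{eq:w}. If the rows of $X_M$ are dependent, then $\cA_M$ is empty and both sides vanish. Otherwise, insert \eqref{eq:t} into \eqref{eq:r} and use $\hS_M+(B-\hB)\Omega(B-\hB)^\top=(Y-BX_M)(Y-BX_M)^\top$. The right side of \eqref{eq:r} becomes
\[
\Gamma_q(n/2)\,(\det\hS_M)^{q/2}\int h_\epsilon(B)\,\det\{(Y-BX_M)(Y-BX_M)^\top\}^{-n/2}\,(\det\Omega)^{q/2}\,dB .
\]
Up to a constant, this is the integral from which \eqref{eq:r} is obtained in \cite[Appendix A]{KW}.

The linear bijection $B\mapsto\Theta=GBX_M$ onto $\cL_M$ has Gram matrix $\Omega\otimes G^2$, so
\[
(\det\Omega)^{q/2}\,dB=\{\det(nV)\}^{|M|/2}\,d\Theta .
\]
It maps $\{h_\epsilon=1\}$ onto $\cA_M$, because $\fn{\hS_M^{-1/2}C}=\fn{S_M^{-1/2}GC}$ for every $C\in\Real^{q\times n}$. The two remaining determinants equal $\det(nV)\det S_M$ and $\det(nV)\det R(\Theta)$. The right side of \eqref{eq:r} is therefore $w(M)$ times $\Gamma_q(n/2)\{\det(nV)\}^{(q-n)/2}$, a factor that does not depend on $M$.

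\section{Proof of Lemmas and Theorem}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $P_M:=H_{M\cup\Mo}$ and $\eta:=\norm{WW^\top-I_q}+\max_{M\in\cM}\fn{WP_M}$. The first term tends to zero in probability by the law of large numbers. For the second, $n\fn{WP_M}^2$ is chi-square with $\nu\le2qn^\alpha$ degrees of freedom, and $e^{\chi^2_\nu/4}$ has mean $2^{\nu/2}$. By Markov's inequality and \eqref{eq:small}, for each $t>0$,
\begin{equation}\label{eq:union}
\Py\Big(\max_{M\in\cM}\fn{WP_M}>t\Big)\le|\cM|\,2^{qn^\alpha}e^{-nt^2/4}\to0 .
\end{equation}
Hence there are constants $\delta_n\to0$ with $\Py(\eta\le\delta_n)\to1$.

If $\Theta\in\cL_M$, then $\Delta=\Delta P_M$ and $R(\Theta)=(W-\Delta)(W-\Delta)^\top$. For a unit vector $v\in\Real^q$ put $x:=\norm{\Delta^\top v}$, so that $v^\top(I_q+\Delta\Delta^\top)v=1+x^2$. Since $2x\le1+x^2$,
\[
\big|v^\top R(\Theta)v-(1+x^2)\big|=\big|v^\top(WW^\top-I_q)v-2v^\top WP_M\Delta^\top v\big|\le\eta\,(1+x^2).
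\]
This gives \eqref{eq:sand} on the event $\{\eta\le\delta_n\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $D(M):=\fn{\Theta_0(I_n-H_M)}^2$ be the squared distance from $\Theta_0$ to $\cL_M$. If $|M|<|\Mo|$, then Condition~\ref{c:adm} gives $D(M)>36q(1-|\Mo|/n)\epsilon\ge4\epsilon$ for large $n$.

If $|M|=|\Mo|$ and $M\ne\Mo$, then $M\not\subseteq\Mo$. Since $\norm{G}^2=1/(n\underline\lambda_v)$, Condition~\ref{c:red} supplies $j\in M$ with $\fn{\Theta_0(H_M-H_{M\setminus\{j\}})}^2<\epsilon/9$. By Pythagoras' theorem and the first case,
\[
D(M)=D(M\setminus\{j\})-\fn{\Theta_0(H_M-H_{M\setminus\{j\}})}^2>4\epsilon-\epsilon/9>3\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n$ large, so that \eqref{eq:sep} holds, and work on the event of Lemma~\ref{lem:noise}. The rest of the argument is deterministic. Write $\Delta=\Theta-\Theta_0$ throughout. From $S_M=R(ZH_M)$, \eqref{eq:ls} and \eqref{eq:sand},
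\begin{equation}\label{eq:S}
S_M\succeq(1-\delta_n)I_q\quad(M\in\cM),\qquad S_{\Mo}\preceq R(\Theta_0)\preceq(1+\delta_n)I_q .
\end{equation}

\emph{Wrong models.} Let $M\in\cM\setminus\{\Mo\}$ and $\Theta\in\cA_M$. We claim that
\begin{equation}\label{eq:far}
\fn{\Delta}^2\ge\rho_n:=2\epsilon(1-\delta_n).
\end{equation}
If $|M|\le|\Mo|$, this follows from \eqref{eq:sep}. If $|M|>|\Mo|$, take $\Theta'=\Theta_0\in\cL_{\Mo}$ in the definition of $\cA_M$. By \eqref{eq:S}, this gives $2\epsilon\le\fn{S_M^{-1/2}\Delta}^2\le\fn{\Delta}^2/(1-\delta_n)$, as claimed.

By \eqref{eq:ls}, \eqref{eq:sand} and the inequality $\det(I_q+\Delta\Delta^\top)\ge1+\fn{\Delta}^2$, the integrand in \eqref{eq:w} is at most
\[
\{\det R(\Theta)\}^{-(n-q)/2}\le(1-\delta_n)^{-qn/2}\,(1+\fn{\Delta}^2)^{-(n-q)/2}.
\]
Let $d:=\dim\cL_M\le qn^\alpha\le(n-q)/2$. Let $t_1,\dots,t_d$ be the coordinates of $\Theta-\Theta_0H_M=\Delta H_M$ in an orthonormal basis of $\cL_M$, so that $t_i^2\le\fn{\Delta}^2$ for each $i$. Apply these inequalities to $d$ of the powers of $1+\fn{\Delta}^2$, and \eqref{eq:far} to the rest:
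\[
\int_{\cA_M}(1+\fn{\Delta}^2)^{-(n-q)/2}\,d\Theta
\le(1+\rho_n)^{d-(n-q)/2}\prod_{i=1}^d\int_\Real\frac{dt_i}{1+t_i^2}
=\pi^d(1+\rho_n)^{d-(n-q)/2}.
\]
Since $d=o(n)$, $q\delta_n\to0$ and $\rho_n\to2\epsilon$, it follows with \eqref{eq:small} that
\begin{equation}\label{eq:upper}
w(M)\le(1+2\epsilon)^{-n/2}\,e^{o(n)}\qquad\text{uniformly in }M\in\cM\setminus\{\Mo\}.
\end{equation}

\emph{The true model.} Let $d_0:=\dim\cL_{\Mo}\le qn^\alpha\le n$, and let $Q\subseteq\cL_{\Mo}$ be a cube of side $1/n$ centered at $\Theta_0$. Its volume is $n^{-d_0}$, and $\fn{\Delta}^2\le1/n$ on $Q$. If $\Theta\in Q$ and $\Theta'\in\cL_{M'}$ with $|M'|<|\Mo|$, then \eqref{eq:S}, \eqref{eq:sep} and the triangle inequality give
\[
\fn{S_{\Mo}^{-1/2}(\Theta-\Theta')}^2\ge\frac{(\sqrt{3\epsilon}-n^{-1/2})^2}{1+\delta_n}\ge2\epsilon
\]
for large $n$. Thus $Q\subseteq\cA_{\Mo}$. On $Q$ we also have $R(\Theta)\preceq(1+\delta_n)(1+1/n)I_q$, by \eqref{eq:sand}. Restricting the integral in \eqref{eq:w} to $Q$, and using \eqref{eq:S} and \eqref{eq:small}, we obtain
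\begin{equation}\label{eq:lower}
w(\Mo)\ge\{\det(nV)\}^{|\Mo|/2}\,n^{-d_0}\,(1-\delta_n)^{q^2/2}\,\{(1+\delta_n)(1+1/n)\}^{-qn/2}=e^{o(n)} .
\end{equation}

Divide \eqref{eq:upper} by \eqref{eq:lower} and sum over the at most $|\cM|=e^{o(n)}$ wrong models. This proves \eqref{eq:rate}. Its right side tends to zero, and the event on which it holds has probability tending to one, so the first assertion follows. The displayed inequalities in Conditions~\ref{c:adm} and~\ref{c:red} entered only through \eqref{eq:sep}, which proves the last assertion.
\end{proof}

\end{document}
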